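# Geometric Ergodicity of Kernel Hamiltonian Monte Carlo via Inward Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Kernel Hamiltonian Monte Carlo (KMC) is geometrically ergodic on one-dimensional targets with log-concave tails, a result of Strathmann, Sejdinovic, Livingstone, Szabó and Gretton. With a fixed probability, the sampler takes a uniform step towards the origin, and averaging over this step is a contraction in a weighted $L^2$ norm, modulo constants. Jensen's inequality turns these two facts into a spectral gap. The argument uses no Lyapunov function and no tail asymptotics. It also removes the assumption that the surrogate gradient vanishes at infinity, and so covers KMC finite as well as KMC lite.

## 1 Introduction

Geometric ergodicity is a basic guarantee for a Markov chain Monte Carlo algorithm: the influence of the starting point fades exponentially fast. For Hamiltonian Monte Carlo (HMC) [1], it is usually proved by showing that the target's gradient pulls the chain out of the tails.

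KMC [2] replaces this gradient by that of a learned surrogate, which need not pull in any useful direction far from the training data. Nevertheless, [2, Proposition 3] shows that the variant *KMC lite* is geometrically ergodic in one dimension. That proof follows the chain to infinity, where it resembles a random walk, and weighs outward against inward moves in a drift condition. Errors in position and momentum have to be controlled throughout.

In this paper, we avoid estimating outward moves at all. The spectral gap of a reversible chain is determined by integrals of squares over its transitions, so any transitions can be discarded in a lower bound. We keep only short steps towards the origin. The proof then needs one elementary estimate on the sampler and one on the target. It gives the original conclusion under weaker assumptions.

## 2 Background and Previous Work

Let $\pi$ be a probability density on $\mathbb R$, identified with its distribution. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and call $g$ *centred* if $\pi(g)=0$.

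**Kernel Hamiltonian Monte Carlo.** As in the proof in [2], adaptation has stopped, so the surrogate $f$ is fixed. Likewise, the mass is one without loss of generality, and the acceptance step uses $\pi$ itself. From $x$, draw $p\sim\mu:=\mathcal N(0,1)$ and run $L$ leapfrog steps of size $\epsilon$ from $(x_0,p_0)=(x,p)$:

$$
p_{i+1/2}=p_i+\tfrac{\epsilon}{2}f'(x_i),\qquad x_{i+1}=x_i+\epsilon p_{i+1/2},\qquad p_{i+1}=p_{i+1/2}+\tfrac{\epsilon}{2}f'(x_{i+1}).
$$

With $(y,p^*):=(x_L,p_L)$, the chain moves to $y$ with probability

$$
a(x,p)=1\wedge\frac{\pi(y)}{\pi(x)}\,e^{(p^2-p^{*2})/2},
$$

and otherwise stays at $x$. Let $T:=L\epsilon$, let $Q(x,\cdot)$ be the law of $y$, and let $P$ be the transition kernel.

The kernel $P$ is $\pi$-reversible for the usual reason. The map $\Psi(x,p)=(y,-p^*)$ is an involution composed of shears and a reflection. It therefore preserves $(e^{-H}\wedge e^{-H\circ\Psi})\,dx\,dp$, where $H(x,p)=-\log\pi(x)+p^2/2$. This is detailed balance for the accepted moves.

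**The result to be proved.** The hypotheses of [2, Proposition 3] are as follows.

- **(A1)** *Log-concave tails.* For some $\alpha,R>0$, the function $e^{\alpha|x|}\pi(x)$ is non-increasing in $|x|$ on each of $[R,\infty)$ and $(-\infty,-R]$.
- **(A2)** *The regularity conditions of* [3, Theorem 2.2]. The density $\pi$ is bounded away from $0$ and $\infty$ on compact sets. For some $\delta,\eta>0$ and every $x$, we have $Q(x,dy)\ge\eta\,dy$ on $[x-\delta,x+\delta]$.
- **(A3)** $|f'|\le M$ for some $M<\infty$.
- **(A4)** $f'(x)\to0$ as $|x|\to\infty$.

The conclusion is geometric ergodicity from $\pi$-almost every starting point: for some $\lambda<1$ and some $\pi$-almost everywhere finite function $W$,

$$
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le W(x)\lambda^n\qquad\text{for all }n. \tag{1}
$$

**Drift conditions.** The proof in [2] uses the Lyapunov function $e^{s|x|}$. It cuts the momentum integral at a power of $|x|$ and again near zero, tracks two error tolerances, and finishes with a rearrangement from Mengersen and Tweedie [4, Theorem 3.2]. We know of no other proof of the proposition. Later drift results for HMC [5, 6] rely on a force that points inwards. Atchadé [7] allows a bounded force, for Langevin proposals and super-exponential targets.

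**Spectral methods.** Spectral gaps of Metropolis chains on the line have been studied through flows [8], conductance [9] and the essential spectrum [10]. Comparing quadratic forms is classical, as is the use of $(g(x)+g(y))^2$ for the bottom of the spectrum [11].

The work closest to ours is by Andrieu and Power [12]. They use an averaging kernel $S$ that is dominated by a multiple of $P$ and need not preserve $\pi$, and they split $g=Sg+(g-Sg)$. They control $Sg$ through a Poincaré inequality for a diffusion and a Fisher information bound. We use the same domination and splitting, but choose a one-sided $S$ that is itself a contraction, so neither of those inputs is needed.

Our main proof quotes one general fact, which Appendix D.1 also proves directly for the chain at hand.

**Fact** ([13, Theorem 1, (xxxiii) ⇒ (i)]). *Let $P$ be a $\phi$-irreducible, aperiodic, $\pi$-reversible kernel on a countably generated space. If $\|Pg\|\le\rho\|g\|$ for some $\rho<1$ and all centred $g\in L^2(\pi)$, then (1) holds.*

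## 3 Two Estimates for Inward Steps

Put $h:=\delta/2$. Define the *inward step* $S(x,\cdot)$ as the uniform distribution on

$$
I_x:=\begin{cases}[x-h,\,x], & x>h,\\ [0,\,h], & |x|\le h,\\ [x,\,x+h], & x<-h.\end{cases}
$$

Note that $I_x\subseteq[x-\delta,x+\delta]$.

### 3.1 KMC Takes Inward Steps

Under a bounded force, a trajectory that ends near its start has bounded final momentum. Short inward proposals are therefore accepted with probability bounded below. Appendix A makes this precise.

**Proposition 1.** *Under (A1)–(A3), there is $c>0$ such that $P(x,\cdot)\ge c\,S(x,\cdot)$ for every $x$.*

### 3.2 Inward Steps Contract

The operator $S$ carries the values of a function outwards, to where the target gives them exponentially less weight. A centred function thus cannot be close to $Sg$ or to $-Sg$. The resulting inequality does not involve the sampler, and is proved in Appendix B.

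**Proposition 2.** *Assume (A1) and the bounds on $\pi$ in (A2). There is $K<\infty$ such that*

$$
\|g\|\le K\,\|g-sSg\|
$$

*for all centred $g\in L^2(\pi)$ and both signs $s=\pm1$.*

## 4 Geometric Ergodicity

Joining the two estimates by Jensen's inequality gives the main result, which contains [2, Proposition 3]. The proof is in Appendix C.

**Proposition 3.** *Under (A1)–(A3), every centred $g\in L^2(\pi)$ satisfies*

$$
\|Pg\|\le\rho\|g\|,\qquad \rho:=1-\frac{c}{2K^2}<1,
$$

*and KMC is geometrically ergodic from $\pi$-almost every starting point.*

**KMC lite and KMC finite.** The lite surrogate is a finite linear combination of Gaussians. The finite surrogate with random Fourier features is a finite linear combination of cosines, and violates (A4) unless it is constant. For both, $f'$ is bounded and Lipschitz, which makes the condition on $Q$ in (A2) automatic (Appendix D.2). Proposition 3 therefore applies to both samplers, for all $L$ and $\epsilon$, under assumptions on $\pi$ alone.

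**Every starting point.** A drift condition, as used in [2], also gives (1) at every $x$, although the proposition there does not claim this. Appendix D.3 recovers this by-product under (A4), reducing the drift computation to one use of Fatou's lemma. That is a second short proof of the original statement. Unlike the first, it needs (A4) and the general drift theorem.

**Noisy targets.** Proposition 3 extends to pseudo-marginal acceptance steps when the ratio of estimated to true density is bounded (Appendix D.4). Pseudo-marginal chains in general require some restriction on the noise [14, Proposition 13].

## 5 Discussion

The geometric ergodicity of KMC does not depend on its resemblance to a random walk in the tails. It is enough that a fixed fraction of its transitions are short inward steps, since reversibility prevents the other transitions from closing the spectral gap.

The constants are crude, and say nothing about the gain from a well-fitted surrogate. The acceptance bound in Appendix A holds in any dimension. An extension beyond the line would need a version of Proposition 2, under conditions on the contours of $\pi$.

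## References

[1] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

[2] H. Strathmann, D. Sejdinovic, S. Livingstone, Z. Szabó and A. Gretton. Gradient-free Hamiltonian Monte Carlo with efficient kernel exponential families. *NIPS*, 2015. arXiv:1506.02564.

[3] G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83, 1996.

[4] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 1996.

[5] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. arXiv:1601.08057.

[6] A. Durmus, É. Moulines and E. Saksman. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166.

[7] Y. F. Atchadé. An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. *Methodol. Comput. Appl. Probab.* 8, 2006.

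[8] L. Miclo and C. Roberto. Trous spectraux pour certains algorithmes de Metropolis sur $\mathbb R$. *Séminaire de Probabilités* 34, 2000.

[9] S. F. Jarner and W. K. Yuen. Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces. *Adv. Appl. Probab.* 36, 2004.

[10] L. Hervé and J. Ledoux. A computable bound of the essential spectral radius of finite range Metropolis–Hastings kernels. arXiv:1611.07809.

[11] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

[12] C. Andrieu and S. Power. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

[13] M. A. Gallegos-Herrada, D. Ledvinka and J. S. Rosenthal. Equivalences of geometric ergodicity of Markov chains. arXiv:2203.04395, version of July 2023.

[14] C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25, 2015.

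[15] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[16] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

# Appendix

Sections A, B and C prove Propositions 1, 2 and 3, and form the whole of the main argument. Section D contains supplements on which that argument does not depend.

## A Minorisation

**Proof of Proposition 1.** Each of the $2L$ momentum updates has size at most $\epsilon M/2$, so any two momenta along a trajectory differ by at most $TM$. Since $(y-x)/T$ is the average of the $p_{i+1/2}$,

$$
|y-x|\le\delta\quad\Longrightarrow\quad |p^*|\le D:=\delta/T+TM .
$$

For such proposals, $a(x,p)\ge e^{-D^2/2}\,(1\wedge\pi(y)/\pi(x))$. Hence (A2) gives

$$
P(x,dy)\ \ge\ \eta e^{-D^2/2}\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big)\,dy\qquad\text{on }[x-\delta,x+\delta]. \tag{2}
$$

It remains to bound $\pi(y)/\pi(x)$ from below for $y\in I_x$. If $|x|\ge R+h$, the ratio is at least $1$ by (A1). Otherwise $x$ and $y$ lie in $[-R-h,R+h]$, where $\pi$ is bounded away from $0$ and $\infty$. ∎

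## B Contraction

**Notation.** Let $\nu$ be the uniform distribution on $[0,h]$. As $\pi$ is bounded below there, $|\nu(g)|\le\kappa\|g\|$ for some constant $\kappa$.

**Proof of Proposition 2.** We first change the weight on a compact set so that (A1) holds all the way to the origin. Set

$$
w(x):=\pi(x)\ \text{ for }|x|>R,\qquad w(x):=e^{\alpha(R-|x|)}\sup_{[-R,R]}\pi\ \text{ for }|x|\le R .
$$

Then $\pi\le w\le B\pi$ for some constant $B$, and $e^{\alpha|x|}w(x)$ is non-increasing in $|x|$ on each half-line. Consider the seminorm

$$
N(g):=\|g-\nu(g)\|_{L^2(w)}\le\sqrt B\,(1+\kappa)\|g\| .
$$

We claim that

$$
N(Sg)\le\theta N(g),\qquad\text{where }\ \theta^2:=\frac1h\int_0^he^{-\alpha t}\,dt<1. \tag{3}
$$

Adding a constant to $g$ changes neither side, so assume $\nu(g)=0$. Then $Sg=0$ on $[-h,h]$, and in particular $\nu(Sg)=0$. By Jensen's inequality, and since $w(x)\le e^{-\alpha t}w(x-t)$ for $0\le t\le x$,

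$$
\int_h^\infty (Sg)^2\,w\ \le\ \frac1h\int_0^h e^{-\alpha t}\int_h^\infty g(x-t)^2\,w(x-t)\,dx\,dt\ \le\ \theta^2\int_0^\infty g^2\,w .
$$

Adding the mirror-image bound on the negative half-line proves (3).

The triangle inequality now gives $N(g)\le N(g-sSg)+\theta N(g)$. For centred $g$, therefore,

$$
\|g\|\le\|g-\nu(g)\|\le N(g)\le\frac{N(g-sSg)}{1-\theta}\le\frac{\sqrt B\,(1+\kappa)}{1-\theta}\,\|g-sSg\| . \qquad∎
$$

## C Ergodicity of KMC

**Proof of Proposition 3.** Let $g$ be centred and $s=\pm1$. We use, in order, invariance of $\pi$, Proposition 1 with Jensen's inequality, and Proposition 2:

$$
\|g\|^2-s\langle g,Pg\rangle=\frac12\iint\big(g(x)-sg(y)\big)^2\,\pi(dx)P(x,dy)\ \ge\ \frac c2\|g-sSg\|^2\ \ge\ \frac{c}{2K^2}\|g\|^2 .
$$

Thus $|\langle g,Pg\rangle|\le\rho\|g\|^2$. Since $P$ is self-adjoint and preserves the centred functions, $\|Pg\|\le\rho\|g\|$.

Iterating (2) shows that, for any compact interval $J$ and all large $n$, there is $c_n>0$ with $P^n(x,dy)\ge c_n\,dy$ for $x,y\in J$. So $P$ is Lebesgue-irreducible and aperiodic, and compact sets are small. The Fact in Section 2 now gives (1). ∎

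## D Additional Details

### D.1 From the Spectral Gap to Total Variation

We derive (1) without the Fact, using the standard regeneration decomposition [15]. Let $C:=[-h,h]$. By Proposition 1, $P_0g:=Pg-c\,\nu(g)\mathbf 1_C$ defines a non-negative kernel. For $g\ge0$, put $\sigma:=\|g-\pi(g)\|$. Then

$$
\|P_0g\|^2\le\|Pg\|^2-c^2\pi(C)\nu(g)^2\le\|g\|^2-(1-\rho^2)\sigma^2-c^2\pi(C)\nu(g)^2 .
$$

Also $\|g\|\le\sigma+\pi(g)\le(1+\kappa)\sigma+\nu(g)$, so the two subtracted terms sum to at least a fixed positive multiple of $\|g\|^2$. As $|P_0g|\le P_0|g|$ for general $g$, the operator $P_0$ has norm at most some $r\in(\rho,1)$.

Apply the identity $P^n=P_0^n+\sum_{j<n}P_0^j(P-P_0)P^{n-1-j}$ to $g=\mathbf 1_A-\pi(A)$. Since $|g|\le1$, $c\le1$ and $|\nu(P^mg)|\le\kappa r^m$, taking the supremum over $A$ gives

$$
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le F_n(x):=P_0^n\mathbf 1(x)+\kappa\sum_{j<n}r^{n-1-j}P_0^j\mathbf 1(x).
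$$

Here $\|F_n\|\le r^n+\kappa nr^{n-1}$. For $\lambda\in(r,1)$, the function $W:=\sum_n\lambda^{-n}F_n$ therefore lies in $L^2(\pi)$. It is finite almost everywhere and satisfies (1).

### D.2 Regularity of the Proposal

Suppose $f'$ is bounded and Lipschitz, and fix any $\delta>0$. We verify the condition on $Q$ in (A2); compare the irreducibility result [6, Theorem 2].

The map $p\mapsto y$ is Lipschitz, with a constant $\Lambda$ independent of $x$. The momentum bound in Section A gives $|y-x-Tp|\le T^2M$. By the intermediate value theorem, the image of $[-D,D]$ contains $[x-\delta,x+\delta]$. A Borel subset $A$ of this interval is thus the image of $E:=\{p\in[-D,D]:y\in A\}$, so $\mathrm{Leb}(A)\le\Lambda\,\mathrm{Leb}(E)$. With $\varphi$ the standard normal density,

$$
Q(x,A)\ge\mu(E)\ge\varphi(D)\,\mathrm{Leb}(A)/\Lambda .
$$

### D.3 Every Starting Point

Assume (A1)–(A4). The exponential Lyapunov function and the pairing of $p$ with $-p$ below come from [2, 4]. Taking the limit at fixed $p$ makes cut-offs and error terms unnecessary. For $V(x):=e^{\alpha|x|/2}$,

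$$
\frac{PV(x)}{V(x)}-1=\int\big(e^{\alpha(|y|-|x|)/2}-1\big)\,a(x,p)\,\mu(dp).
$$

The whole trajectory stays within $\ell(p):=T|p|+T^2M$ of $x$. The integrand is thus at most $e^{\alpha\ell(p)/2}$, which is $\mu$-integrable. In particular, $PV/V$ is bounded.

Fix $p\ne0$, put $b:=e^{-\alpha T|p|/2}$, and let $x\to+\infty$. By (A4), all forces along the trajectory tend to zero, so $y-x\to Tp$ and $p^*\to p$.

- If $p<0$, then (A1) gives $a\to1$, and the integrand tends to $b-1$.
- If $p>0$, then (A1) gives $\limsup a\le b^2$, and the integrand has upper limit at most $(b^{-1}-1)b^2=b-b^2$.

The reverse Fatou lemma and the symmetry of $\mu$ yield

$$
\limsup_{x\to+\infty}\frac{PV(x)}{V(x)}\le1-\int_0^\infty(1-b)^2\,\mu(dp)<1 .
$$

For $x\to-\infty$, the two cases are exchanged. Hence $PV\le\gamma V+\beta\mathbf 1_J$ for some $\gamma<1$, $\beta<\infty$ and compact interval $J$.

By (2), $P$ is irreducible and aperiodic and $J$ is small, as noted in Section C. For such a chain, this drift inequality with a finite $V\ge1$ implies (1) at every $x$, with $W$ a constant multiple of $V$ [16, Theorem 15.0.1].

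### D.4 Bounded Estimation Noise

Assume (A1)–(A3). Let the acceptance step use $\hat\pi(x)=\omega\pi(x)$, where $\omega\sim G_x$ has mean one and $0\le\omega\le\bar\omega$ for a constant $\bar\omega$. The pseudo-marginal chain $\tilde P$ on $\mathbb R\times(0,\bar\omega]$ is reversible for $\tilde\pi(dx,d\omega):=\pi(dx)\,\omega G_x(d\omega)$.

As in [14, Proposition 10], a proposal $(y,\omega')$ is accepted with probability at least $a(x,p)\,\omega'/\bar\omega$. So (2) holds for $\tilde P$ with the extra factor $\bar\omega^{-1}\omega'G_y(d\omega')$. This gives irreducibility, aperiodicity and $\tilde P\ge(c/\bar\omega)\tilde S$, where

$$
\tilde Sg(x,\omega):=S\bar g(x),\qquad \bar g(y):=\int g(y,\omega')\,\omega'G_y(d\omega').
$$

In $L^2(\tilde\pi)$, the function $g-\bar g$ is orthogonal to all functions of $x$. For centred $g$, Proposition 2 therefore gives

$$
\|g-s\tilde Sg\|^2=\|g-\bar g\|^2+\|\bar g-sS\bar g\|^2\ge(1\wedge K^{-2})\,\|g\|^2 .
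$$

The proof in Section C now applies to $\tilde P$, $\tilde S$ and $\tilde\pi$, and shows that $\tilde P$ is geometrically ergodic from $\tilde\pi$-almost every starting point.
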